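# An Elementary Convergence Proof for Learning Algorithms for As-You-Go Deployment of Wireless Relay Networks along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent walks along a line, measures link qualities, and places wireless relays without knowing the propagation statistics. Chattopadhyay, Ghosh and Kumar gave two learning algorithms for this task, one for fixed Lagrange multipliers and one that also learns the multipliers of a constrained problem. Their proofs of almost sure convergence combine several general theorems on asynchronous, two-timescale and projected stochastic approximation.

We give a short, self-contained proof of both convergence theorems. It uses no differential equation and no stochastic approximation theorem. Counted in relays instead of steps, the updates are synchronous up to a vanishing error. The value estimates then converge by a maximum principle on pairs of coordinates, and the multipliers converge by a telescoping identity for the cost of one link. We assume i.i.d. shadowing, finitely many power levels, bounded hop lengths and Robbins–Monro step sizes. For the constrained problem we also assume that the multipliers move on a slower timescale, and we keep two of the original four conditions on the projection box; one of them says that the box contains multipliers giving an optimal policy. The original continuity assumption on shadowing is not needed.

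## 1 Introduction

When a relay network has to be set up quickly, along a road or a forest trail, there may be no time to survey the terrain. The agent must decide at each location, from the measurements made so far, whether to leave a relay there and at what power. If the propagation statistics are unknown, the placement policy has to be learnt on the way.

Chattopadhyay, Ghosh and Kumar [1] proposed two algorithms for this purpose. *OptAsYouGoLearning* learns the optimal placement thresholds when the prices of outage and of relays are given [1, Theorem 7]. *OptAsYouGoAdaptiveLearning* also adjusts the prices, in order to minimize power subject to constraints on outage and on the relay rate. The main result of that paper is the almost sure convergence of this second algorithm to the set of optimal parameters [1, Theorem 9]. The present paper proves both theorems from first principles.

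### 1.1 Related Work

The proof in [1] is the only earlier one that we know. It is based on the o.d.e. method. For the value estimates, it invokes an asynchronous Borkar–Meyn theorem [3], the stability analysis of relative value iteration [4], a two-timescale stability criterion [5] and a tracking lemma [6, Chapter 6]. For the multipliers, it proves continuity of the performance measures and applies the Kushner–Clark theorem [7]. The identification of the limit is referred to the analysis of the explore-forward algorithm in [2].

The value update is a form of relative value iteration Q-learning [4]. General asynchronous versions are treated by o.d.e. methods in [8], and rates for the synchronous version on finite models are obtained in [9]. Closest to our treatment of this update is the work of Chen, Chen, Si and Wang [10]. They use a state reachable under every policy, together with laziness of the dynamics, to construct a contracting seminorm. We use the same two features, but need no seminorm.

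Several of our ingredients are classical. Bounding Q-learning iterates asymptotically through monotonicity goes back to Tsitsiklis [11]. Our argument on pairs of coordinates is an analytic form of Doeblin's coupling of two independent chains. The link identity is the verification argument of average cost dynamic programming [12]. The squared-distance estimate for the multipliers is the usual one for subgradient methods with errors (see, e.g., [13]). Comparing one renewal frame against a stationary benchmark is also the basis of the drift analyses of Neely [14] and of Wei and Neely [15], which concern different algorithms.

### 1.2 Contributions of this paper, in relation to [1]

**(i) One clock.** The $n$-th updates of all coordinates take place within a bounded distance of the same node and use the same step size. Boundedness follows from a three-line induction. No theory of asynchronous iterations is required.

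**(ii) One scalar lemma.** Both timescales are handled by the same elementary inequality for upper limits. The only probabilistic theorems used are the renewal-reward theorem and the almost sure convergence of $L^2$-bounded martingales.

**(iii) One identity.** A pathwise decomposition of the link cost gives the drift of the multipliers and also identifies their limit set. Continuity of the performance measures is never used.

**(iv) Fewer hypotheses.** We drop the continuity of shadowing [1, Assumption 2], monotonicity of the step sizes, and two of the four conditions on the projection box. The remaining hypotheses are stated in Sections 2, 4.1 and 5.1.

We do not study convergence speed, or the running averages considered in [1, Theorem 10].

### 1.3 Organization

Section 2 describes the model, and Section 3 treats known propagation parameters. Sections 4 and 5 state the convergence theorems for the two algorithms. Section 6 concludes. The proofs are completed in Appendices A–C.

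## 2 System Model

### 2.1 Wireless Channel Model

The potential relay locations are $k=1,2,\dots$, and the sink is at $0$. Links have at most $B$ steps. Transmit powers come from a finite set $\mathcal S\subset(0,\infty)$ with least element $P_1$. The shadowing on the link from $k$ to $k-r$ is $W_{k,r}$. These variables are i.i.d. copies of a variable $W$, and $\mathcal F_k$ is generated by the $W_{i,r}$ with $i\le k$.

A link of length $r$, power $\gamma$ and shadowing $w$ has outage probability $Q_{out}(r,\gamma,w)\in[0,1]$. We require only that this function be measurable.

### 2.2 Pure As-You-Go Deployment Process

Nodes are placed at $0=T_0<T_1<\cdots$, the sink being node $0$. The $n$-th link has length $U_n=T_n-T_{n-1}\le B$, power $\Gamma_n$ and outage probability $Q_n$. At location $k$ the agent measures, at every power, the links whose lengths lie in
$$\mathcal I_k=\{r\in\{1,\dots,B\}:\text{ there is a node at }k-r\}.$$
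This set is $\mathcal F_{k-1}$-measurable under the algorithms below.

### 2.3 Network Cost Minimization Objective

Let $N_x$ be the number of relays in the first $x$ steps. The constrained problem is
$$\gamma^*=\inf_\pi\ \limsup_{x\to\infty}\frac1x\,\mathbb E_\pi\sum_{n\le N_x}\Gamma_n
\quad\text{s.t.}\quad
\limsup_{x\to\infty}\frac1x\,\mathbb E_\pi\sum_{n\le N_x}Q_n\le\bar q,\quad
\limsup_{x\to\infty}\frac{\mathbb E_\pi N_x}{x}\le\bar N, \tag{1}$$
where $\pi$ ranges over all non-anticipating policies. We take the constraints to be feasible.

A *rule* $\sigma$ builds a single link. It observes independent copies $W_1,W_2,\dots$ of $W$ one at a time, stops at some $U\le B$, and selects a power $\Gamma$. The resulting outage is $Q=Q_{out}(U,\Gamma,W_U)$. Put
$$G=(Q-\bar qU,\ 1-\bar NU),\qquad g(\sigma)=\mathbb E_\sigma G,\qquad h(\sigma)=\mathbb E_\sigma[\Gamma-\gamma^*U].$$
Rules can be mixed by tossing a coin before the link is begun, and $g=(g_1,g_2)$ and $h$ are affine under mixing. (Deterministic time-sharing among links has the same long-run effect, so it does not matter whether (1) allows randomization.)

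If $\sigma$ is used on every link, the renewal-reward theorem says that the long-run power, outage and relay count per step are $\mathbb E_\sigma\Gamma$, $\mathbb E_\sigma Q$ and $1$, each divided by $\mathbb E_\sigma U$. Hence $\sigma$ is feasible exactly when $g(\sigma)\le0$ coordinatewise, and
$$\text{no rule satisfies both } g(\sigma)\le 0 \text{ and } h(\sigma)<0. \tag{2}$$

## 3 Formulation for Known Propagation Parameters

### 3.1 The Optimality Equation

For multipliers $\xi=(\xi_{out},\xi_{relay})\in\mathbb R_+^2$ and a vector $V\in\mathbb R^B$, define
$$c_r(\xi,w)=\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}Q_{out}(r,\gamma,w)\big)+\xi_{relay},$$
$$\theta_r(V)=V(r+1)-V(1)\ \ (r<B),\qquad \theta_B(V)=+\infty,$$
$$F_r(\xi,V)=\mathbb E\min\{c_r(\xi,W),\theta_r(V)\}.$$
The map $F=(F_1,\dots,F_B)$ is Lipschitz, and the optimality equation of [1] reads $V=F(\xi,V)$.

**Lemma 1.** *The equation $V=F(\xi,V)$ has a unique solution $V^*_\xi$, and this solution is Lipschitz in $\xi$.*

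*Proof.* See Appendix A. The statement is from [1, Theorems 2 and 5], and our short proof follows their backward induction. ∎

The *threshold rule* $\sigma_\xi$ stops at the first $r$ with $c_r(\xi,W_r)\le\theta_r(V^*_\xi)$, and uses a power that attains the minimum in $c_r$. This is the OptAsYouGo policy of [1]. Ties between powers, which [1] leaves unspecified, are resolved in favour of the lowest power. Any other fixed order of preference would serve equally well.

### 3.2 An Identity for the Cost of a Link

Define the dual function
$$D(\xi)=V^*_\xi(1)-\bar q\,\xi_{out}-\bar N\xi_{relay}.$$
Fix $\xi$ and abbreviate $\theta_r=\theta_r(V^*_\xi)$ and $m_r=\min\{c_r(\xi,W_r),\theta_r\}$. For a link built in any manner, define its *regret* and its *noise* by
$$R(\xi)=\sum_{r<U}(\theta_r-m_r)+\big(\Gamma+\xi_{out}Q+\xi_{relay}-m_U\big),\qquad Z(\xi)=\sum_{r\le U}\big(m_r-V^*_\xi(r)\big).$$

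**Lemma 2.** *On every sample path, each term of $R(\xi)$ is nonnegative and*
$$\Gamma+\xi\cdot G=D(\xi)\,U+R(\xi)+Z(\xi). \tag{3}$$
*Under every rule $\mathbb EZ(\xi)=0$, and under $\sigma_\xi$ we have $R(\xi)=0$.*

*Proof.* See Appendix A. ∎

Taking expectations in (3) gives
$$J(\sigma,\xi):=\frac{\mathbb E_\sigma[\Gamma+\xi\cdot G]}{\mathbb E_\sigma U}\ \ge\ D(\xi), \tag{4}$$
with equality exactly when $R(\xi)=0$ almost surely. In that case we call $\sigma$ *$\xi$-optimal*. Since $\sigma_\xi$ is $\xi$-optimal, $D$ is a minimum of affine functions and is therefore concave. It is continuous by Lemma 1.

## 4 OptAsYouGoLearning: Learning for Given Multipliers

### 4.1 OptAsYouGoLearning Algorithm

Let $a(n)>0$ satisfy $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Let $\nu(r,k)$ be the number of $i\le k$ with $r\in\mathcal I_i$.

**Algorithm 1** ([1, Algorithm 2]). Start from any $V^{(0)}\in\mathbb R^B$, and keep $\xi^{(k)}\equiv\xi\in\mathbb R_+^2$. At location $k$, at distance $r'$ from the last node, do the following.

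1. If $c_{r'}(\xi^{(k-1)},W_{k,r'})\le\theta_{r'}(V^{(k-1)})$, place a relay with the minimizing power.
2. For each $r\in\mathcal I_k$, set
$$V^{(k)}(r)=V^{(k-1)}(r)+a(\nu(r,k))\Big[\min\{c_r(\xi^{(k-1)},W_{k,r}),\theta_r(V^{(k-1)})\}-V^{(k-1)}(r)\Big]. \tag{5}$$
Leave the other coordinates unchanged.

**Theorem 1.** *Under Algorithm 1, $V^{(k)}\to V^*_\xi$ almost surely.*

This is the case of constant multipliers in the following lemma, which will also serve in Section 5. Write $\xi_n=\xi^{(T_n)}$.

**Lemma 3.** *Let the placement decisions and the multipliers be adapted to $(\mathcal F_k)$, with $U_n\le B$. Suppose that $\xi^{(k)}$ stays in a fixed bounded subset of $\mathbb R^2_+$, changes only when a relay is placed, and satisfies $\xi_n-\xi_{n-1}=o(a(n))$. Then the iterates (5) satisfy $V^{(k)}-V^*_{\xi^{(k)}}\to0$ almost surely.*

*Proof.* See Appendix B. ∎

**Discussion.** The term $-V(1)$ drives all coordinates of the error in the same way. It therefore cancels from the difference of two coordinates, once they are indexed by a common clock. What remains pulls coordinate $r$ towards coordinates $r+1$ and $1$, and pulls coordinate $B$ towards coordinate $1$. Every chain of such pulls reaches $1$, which forces all the differences to vanish.

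## 5 OptAsYouGoAdaptiveLearning for the Constrained Problem

### 5.1 Notation and Assumptions

The multipliers whose threshold rule solves (1) form the set
$$K=\{\xi\in\mathbb R_+^2:\ g(\sigma_\xi)\le0,\ h(\sigma_\xi)=0\}.$$
The target set of [1] is $\mathcal K(\bar q,\bar N)=\{(V^*_\xi,\xi):\xi\in K\}$. Let $\Lambda$ denote projection onto the box $\mathcal A=[0,A_1]\times[0,A_2]$.

**Assumption 1.** (a) The box $\mathcal A$ contains a point of $K$. (b) The threshold rule for $(A_1,0)$ meets the outage constraint, that is, $g_1(\sigma_{(A_1,0)})\le0$.

**Assumption 2.** The step sizes $b(n)>0$ satisfy $\sum b(n)=\infty$, $\sum b(n)^2<\infty$ and $b(n)=o(a(n))$.

Both follow from the hypotheses of [1, Theorem 9]. Assumption 1 consists of two of the four conditions that define the proper choice of $A_1$ and $A_2$ there, and part (a) includes [1, Assumption 1]. Assumption 2 holds because [1] takes $b$ decreasing with $b(\lfloor n/B\rfloor)/a(n)\to0$.

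### 5.2 OptAsYouGoAdaptiveLearning Algorithm

**Algorithm 2** ([1, Algorithm 3]). Run the two steps of Algorithm 1, starting from any $V^{(0)}$ and any $\xi^{(0)}\in\mathcal A$. Change the multipliers only at the end of a step in which a relay is placed. For the $n$-th relay, set
$$\xi_n=\Lambda\big(\xi_{n-1}+b(n)G_n\big),\qquad G_n=(Q_n-\bar qU_n,\ 1-\bar NU_n). \tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, the iterates of Algorithm 2 converge to $\mathcal K(\bar q,\bar N)$ almost surely, that is,*
$$\operatorname{dist}\big((V^{(k)},\xi^{(k)}),\ \mathcal K(\bar q,\bar N)\big)\to0.$$

*Proof.* By (6), $\xi_n-\xi_{n-1}=O(b(n))=o(a(n))$. Lemma 3 therefore gives $V^{(k)}-V^*_{\xi^{(k)}}\to0$ almost surely. Consider the compact convex set
$$\mathcal D=\{\xi\in\mathcal A:\ D(\xi)\ge\gamma^*\}.$$
Appendix C proves the following two lemmas.

**Lemma 4.** *Under Assumption 1, $\mathcal D$ is nonempty and lies in the closure of $K$.*

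**Lemma 5.** *Under Assumptions 1 and 2, $\operatorname{dist}(\xi_n,\mathcal D)\to0$ almost surely.*

Together they give $\operatorname{dist}(\xi^{(k)},K)\to0$. Since $V^*_\xi$ is Lipschitz in $\xi$, the theorem follows. ∎

**Discussion.** The analysis in [1] shows that the mean length and mean outage of the current link approach those of the exact threshold rule. That step needs continuity. Here we need only that the *regret* of the current link is small. This holds on every sample path once the thresholds are nearly correct, because a wrong decision close to a threshold costs little.

## 6 Conclusion

Under the assumptions stated above, both algorithms of [1] converge for elementary reasons. The value estimates share a clock and obey a maximum principle, and the multipliers perform an inexact ascent on a concave function. Theorem 2, like the original theorem, asserts convergence to a set. It gives no rate, and it does not assert a single limit when the set has several points.

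## References

[1] A. Chattopadhyay, A. Ghosh and A. Kumar, "Asynchronous stochastic approximation based learning algorithms for as-you-go deployment of wireless relay networks along a line," *IEEE Trans. Mobile Computing*, doi:10.1109/TMC.2017.2750147. Numbering refers to arXiv:1709.01566.

[2] A. Chattopadhyay, M. Coupechoux and A. Kumar, "Sequential decision algorithms for measurement-based impromptu deployment of a wireless relay network along a line," *IEEE/ACM Trans. Networking*, 24(5), 2016.

[3] S. Bhatnagar, "The Borkar–Meyn theorem for asynchronous stochastic approximations," *Systems & Control Letters*, 60, 2011.

[4] J. Abounadi, D. Bertsekas and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," *SIAM J. Control Optim.*, 40, 2001.

[5] C. Lakshminarayanan and S. Bhatnagar, "A stability criterion for two timescale stochastic approximation schemes," *Automatica*, 79, 2017.

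[6] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

[7] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[8] H. Yu, Y. Wan and R. S. Sutton, "Asynchronous stochastic approximation with applications to average-reward reinforcement learning," arXiv:2409.03915.

[9] A. Kar, S. Chandak, R. Singh and S. Bhatnagar, "$O(1/n)$ convergence rate for RVI Q-learning," arXiv:2611.07676.

[10] Z. Chen, Z. Chen, N. Si and S. Wang, "Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle," arXiv:2601.21301.

[11] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, 16, 1994.

[12] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[13] S. Sundhar Ram, A. Nedić and V. V. Veeravalli, "Incremental stochastic subgradient algorithms for convex optimization," arXiv:0806.1092.

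[14] M. J. Neely, "Dynamic optimization and learning for renewal systems," arXiv:1011.5942.

[15] X. Wei and M. J. Neely, "Online constrained optimization over time varying renewal systems: An empirical method," arXiv:1606.03463.

## Appendix A: Formulation for Known Propagation Parameters

**Proof of Lemma 1.** For $\lambda\in\mathbb R$, define backwards in $r$
$$v_{\xi,\lambda}(B)=\mathbb E\,c_B(\xi,W),\qquad v_{\xi,\lambda}(r)=\mathbb E\min\{c_r(\xi,W),\ v_{\xi,\lambda}(r+1)-\lambda\}.$$
By induction, each coordinate is Lipschitz in $(\xi,\lambda)$ and nonincreasing in $\lambda$. The solutions of $V=F(\xi,V)$ are exactly the vectors $v_{\xi,\lambda}$ with $\lambda=v_{\xi,\lambda}(1)$.

The continuous function $\lambda\mapsto\lambda-v_{\xi,\lambda}(1)$ increases with slope at least one. So it has a unique zero $\lambda(\xi)$, and
$$|\lambda(\xi)-\lambda(\xi')|\le|v_{\xi,\lambda(\xi)}(1)-v_{\xi',\lambda(\xi)}(1)|.$$
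Thus $\lambda(\xi)$ is Lipschitz, and so is $V^*_\xi=v_{\xi,\lambda(\xi)}$. ∎

**Proof of Lemma 2.** The terms of $R(\xi)$ are nonnegative because $m_r\le\theta_r$ and $m_U\le c_U(\xi,W_U)\le\Gamma+\xi_{out}Q+\xi_{relay}$. They all vanish under $\sigma_\xi$. In $R+Z$ the $m_r$ cancel, and
$$\sum_{r<U}\theta_r-\sum_{r\le U}V^*_\xi(r)=-V^*_\xi(1)\,U.$$
Hence $R+Z=\Gamma+\xi_{out}Q+\xi_{relay}-V^*_\xi(1)U$, which is (3). Finally, $\mathbb Em_r=V^*_\xi(r)$, and the event $\{U\ge r\}$ is decided before $W_r$ is seen. So $\mathbb EZ=0$. ∎

## Appendix B: Learning the Value Vector

We use one standard fact about real sequences.

**Lemma 6.** *Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\sum u_n$ converge. If*
$$x_n\le(1-\alpha_n)x_{n-1}+\alpha_ny_n+u_n,$$
*then $\limsup x_n\le\limsup y_n$.*

*Proof.* Take $y>\limsup y_n$. Put $\tau_n=\sum_{j>n}u_j$, which tends to $0$, and $z_n=x_n+\tau_n-y$. For large $n$,
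$$z_n\le(1-\alpha_n)z_{n-1}+\alpha_n(y_n+\tau_{n-1}-y)\le(1-\alpha_n)z_{n-1}.$$
Since $\sum\alpha_n=\infty$, we get $\limsup z_n\le0$. ∎

**Proof of Lemma 3.** Choose a constant $C$ with $0\le c_r(\xi^{(k)},w)\le C$ for all $r,k,w$. Call the minimum in (5) the *target* of the update.

*Step 1: boundedness.* From some step on, every step size used is at most $1$, so each update is a convex combination of the old value and its target. Let $L\ge C$ bound $|V(r)|$ for all $r$ at that step.

All targets are at most $L$, so $V(r)\le L$ from then on. The target for $r=B$ is nonnegative, so $V(B)\ge-L$. If $V(r+1)\ge-jL$ throughout, then the target for $r$ is at least $-(j+1)L$, and so is $V(r)$. Hence the iterates are bounded, and $V^{(k)}-V^{(k-1)}\to0$.

*Step 2: a common clock.* The $n$-th update of coordinate $r$ occurs at step $T_{n-1}+r$ and has step size $a(n)$. Let $v_n(r)$ be the value of that coordinate after $n$ updates, so that $v_{n-1}(r)=V^{(T_{n-1}+r-1)}(r)$. The one-step increments of $V^{(k)}$ and $\xi^{(k)}$ tend to zero. Therefore
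$$V^{(k)}=v_{n-1}+o(1),\qquad\xi^{(k)}=\xi_{n-1}+o(1)\qquad\text{uniformly for }T_{n-1}\le k\le T_{n-1}+B. \tag{7}$$

Let $M_k(r)$ be the target minus its conditional mean $F_r(\xi^{(k-1)},V^{(k-1)})$. Then $|M_k(r)|\le C$, because $\min\{c,\theta\}$ is $1$-Lipschitz in $c$. The series
$$\sum_k\mathbb I\{r\in\mathcal I_k\}\,a(\nu(r,k))\,M_k(r)$$
is thus a martingale with second moments at most $C^2\sum a(n)^2$, and it converges almost surely. Fix a sample path on which it converges for every $r$. Write $u_n(r)$ for its term at $k=T_{n-1}+r$, so that $\sum_nu_n(r)$ converges. By (5) and (7),
$$v_n(r)=(1-a(n))\,v_{n-1}(r)+a(n)\big[F_r(\xi_{n-1},v_{n-1})+o(1)\big]+u_n(r).$$

Let $e_n=v_n-V^*_{\xi_n}$, a bounded sequence. Write $r^+=r+1$ for $r<B$, and $B^+=1$. The function $\theta\mapsto\mathbb E\min\{c_r,\theta\}$ is nondecreasing and $1$-Lipschitz, and $F_B$ does not depend on $V$. Hence
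$$F_r(\xi_{n-1},v_{n-1})-V^*_{\xi_{n-1}}(r)=\phi_n(r)-e_{n-1}(1)$$
for some number $\phi_n(r)$ lying between $e_{n-1}(r^+)$ and $e_{n-1}(1)$. Also $V^*_{\xi_n}-V^*_{\xi_{n-1}}=o(a(n))$ by Lemma 1. We obtain
$$e_n(r)=(1-a(n))\,e_{n-1}(r)+a(n)\big[\phi_n(r)-e_{n-1}(1)+o(1)\big]+u_n(r). \tag{8}$$

*Step 3: a maximum principle.* Fix $r,s$, and let $d_n=e_n(r)-e_n(s)$. Subtracting two instances of (8) and regrouping gives
$$d_n=(1-2a(n))\,d_{n-1}+a(n)\Big[\big(\phi_n(r)-e_{n-1}(s)\big)+\big(e_{n-1}(r)-\phi_n(s)\big)+o(1)\Big]+u_n(r)-u_n(s).$$
Put $\Delta(r,s)=\limsup_n\,(e_n(r)-e_n(s))$, which is finite. Lemma 6 with $\alpha_n=2a(n)$ yields
$$2\Delta(r,s)\le\max\{\Delta(r^+,s),\Delta(1,s)\}+\max\{\Delta(r,s^+),\Delta(r,1)\}. \tag{9}$$

Call a pair *extremal* if it maximizes $\Delta$. At an extremal pair, both maxima in (9) must equal $\max\Delta$. So if $(r,s)$ is extremal, then so is $(1,s)$ or $(r^+,s)$. Repeating $r\mapsto r^+$ leads to $1$, so $(1,s)$ is extremal in either case. The same reasoning in the second argument shows that $(1,1)$ is extremal. Hence $\max\Delta=\Delta(1,1)=0$, and all differences $e_n(r)-e_n(s)$ tend to zero.

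The square bracket in (8) now tends to zero. Lemma 6, applied to $e_n(r)$ and to $-e_n(r)$, gives $e_n\to0$. By (7) and Lemma 1, $V^{(k)}-V^*_{\xi^{(k)}}\to0$. ∎

## Appendix C: Learning the Multipliers

### C.1 Proof of Lemma 4

Choose $\xi'\in K\cap\mathcal A$ and let $\sigma'=\sigma_{\xi'}$. Thus $h(\sigma')=0$ and $g(\sigma')\le0$.

*The set $\mathcal D$ is nonempty.* Suppose it is empty. Then $D\le\gamma^*-\beta$ on $\mathcal A$ for some $\beta>0$. Since $U\ge1$, the equality case of (4) gives
$$h(\sigma_\xi)+\xi\cdot g(\sigma_\xi)\le-\beta\qquad(\xi\in\mathcal A). \tag{10}$$
Taking $\xi=\xi'$ shows that $g_i(\sigma')<0$ for some $i\in\{1,2\}$. Let $j$ be the other index. It suffices to find a rule $\mu$ with $h(\mu)<0$ and $g_j(\mu)\le0$, because mixing a small amount of $\mu$ into $\sigma'$ then contradicts (2).

If $j=2$, let $\mu$ always choose $U=B$ and $\Gamma=P_1$. No rule uses less power per step, so $h(\mu)<0$ by (10) at $\xi=0$. No rule has longer links, so $g_2(\mu)\le g_2(\sigma')\le0$.

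If $j=1$, write $\mu_t=\sigma_{(t,0)}$. If $g_1(\mu_0)\le0$, take $\mu=\mu_0$. Otherwise, by Assumption 1(b), bisection of $[0,A_1]$ gives $s<t$ arbitrarily close together with $g_1(\mu_s)>0\ge g_1(\mu_t)$. Let $\mu$ be the mixture of $\mu_s$ and $\mu_t$ with $g_1(\mu)=0$. Applying (10) to both rules,
$$h(\mu)=h(\mu)+s\,g_1(\mu)\le-\beta+(t-s)\,|g_1(\mu_t)|.$$
As $g_1$ is bounded, this is negative when $t-s$ is small.

*The set $\mathcal D$ lies in the closure of $K$.* Let $\xi\in\mathcal D$ with $\xi\ne\xi'$. Since $J(\sigma',\xi)\le\gamma^*\le D(\xi)$, the rule $\sigma'$ is $\xi$-optimal as well as $\xi'$-optimal.

Take $\zeta$ strictly between $\xi'$ and $\xi$. The affine function $J(\sigma_\zeta,\cdot)-J(\sigma',\cdot)$ is nonnegative at $\xi'$ and at $\xi$, and nonpositive at $\zeta$. It therefore vanishes on the whole segment. So $\sigma_\zeta$ is $\xi'$-optimal and $\sigma'$ is $\zeta$-optimal.

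For any multipliers $\eta$, an $\eta$-optimal rule makes the last term of $R(\eta)$ vanish almost surely. Such a rule stops only where $c_r(\eta,W_r)\le\theta_r(V^*_\eta)$, and it uses a minimizing power. On the same shadowing values, it thus stops no earlier than $\sigma_\eta$, and if it stops at the same place, its power is no lower.

Applying this with $\eta=\xi'$ and with $\eta=\zeta$ shows that $\sigma_\zeta$ and $\sigma'$ agree almost surely. Hence $\zeta\in K$, and we can let $\zeta\to\xi$. ∎

### C.2 Proof of Lemma 5

Let $R_n$ and $Z_n$ be the regret and noise of the $n$-th link, formed with $W_r=W_{T_{n-1}+r,\,r}$.

*The regret vanishes.* The $n$-th link is built with multipliers $\xi_{n-1}$ and a minimizing power. By Lemma 3, the thresholds used for $r<B$ are within $\varepsilon_n$ of the exact thresholds $\theta_r=\theta_r(V^*_{\xi_{n-1}})$, where $\varepsilon_n\to0$ almost surely. Walking past $r$ therefore implies $c_r>\theta_r-\varepsilon_n$, and stopping at $r$ implies $c_r\le\theta_r+\varepsilon_n$. So each term of $R_n(\xi_{n-1})$ is at most $\varepsilon_n$, and
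$$R_n(\xi_{n-1})\le B\varepsilon_n.$$

*The drift.* Write $\hat\xi$ for the point of $\mathcal D$ nearest to $\xi$, and put $x_n=|\xi_n-\hat\xi_n|^2$. Fix $\rho>0$. On the compact set $\{\xi\in\mathcal A:|\xi-\hat\xi|^2\ge\rho\}$, the function $\gamma^*-D$ is bounded below by a positive constant. Also $D(\hat\xi)\ge D(\xi)$ throughout $\mathcal A$. So there is $\kappa>0$ with
$$D(\hat\xi)-D(\xi)\ge\kappa\big(|\xi-\hat\xi|^2-\rho\big)^+\qquad(\xi\in\mathcal A).$$
Apply (3) to the $n$-th link at $\xi_{n-1}$ and at $\hat\xi_{n-1}$, and subtract. Using $U_n\ge1$ and $R_n(\hat\xi_{n-1})\ge0$, we get
$$(\xi_{n-1}-\hat\xi_{n-1})\cdot G_n\le-\kappa(x_{n-1}-\rho)+B\varepsilon_n+Y_n, \tag{11}$$
where $Y_n=Z_n(\xi_{n-1})-Z_n(\hat\xi_{n-1})$.

The variables $Y_n$ are uniformly bounded and $\mathcal F_{T_n}$-measurable. Both $\xi_{n-1}$ and $\hat\xi_{n-1}$ are $\mathcal F_{T_{n-1}}$-measurable, and $\{U_n\ge r\}$ is decided before step $T_{n-1}+r$. As in Lemma 2, it follows that $\mathbb E[Y_n\mid\mathcal F_{T_{n-1}}]=0$. Thus $\sum b(n)Y_n$ is an $L^2$-bounded martingale and converges almost surely.

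*Conclusion.* The projection $\Lambda$ is nonexpansive and fixes $\hat\xi_{n-1}$. By (6) and (11),
$$\begin{aligned}
x_n&\le|\xi_{n-1}+b(n)G_n-\hat\xi_{n-1}|^2\\
&\le(1-2\kappa b(n))\,x_{n-1}+2\kappa b(n)\Big(\rho+\frac{B\varepsilon_n}{\kappa}\Big)+\Big[2b(n)Y_n+b(n)^2|G_n|^2\Big].
\end{aligned}$$
The terms in square brackets form an almost surely convergent series that does not depend on $\rho$. Lemma 6 gives $\limsup x_n\le\rho$. Since $\rho>0$ was arbitrary, $x_n\to0$ almost surely. ∎
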